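# Reconstruction of Bernoulli Mixtures without Genericity: Θ(r log r) Parameters Can Be Lost

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Dutta and Bläser recover a *generic* mixture of $r$ Bernoulli product distributions on $n$ variables from its probability generating polynomial (PGP). We determine, up to a constant factor, how many parameters can escape recovery when the mixture is arbitrary, with positive weights. For $n\ge\lceil\log r\rceil+1$, the minimal mixtures with a given PGP can form a family of dimension at least $r\log r-r$. Our main result shows that this lower bound is tight. Every mixture can be computed from $nr$ queries, $O(r\log r)$ of its own parameters, suitably chosen, and a short advice string. Hence the mixtures sharing a PGP always form a set of dimension $O(r\log r)$, whereas earlier methods give $O(r^2)$. As an application, minimal mixtures whose parameters are multiples of $\epsilon$ can be reconstructed in time $(r/\epsilon)^{O(r\log r)}\mathrm{poly}(n)$. For $\epsilon=1/\mathrm{poly}(r)$, the exponent is optimal up to a factor $O(\log^2r)$ under the randomized Exponential Time Hypothesis.

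## 1. Introduction

A mixture of $r$ Bernoulli product distributions on $n$ variables has $r(n+1)-1$ parameters. When $n$ is large enough compared to $r$, Agarwal, Dutta & Bläser (2026) recover all of them from $O(nr^2)$ evaluations of the generating polynomial, provided that the parameters avoid a set of measure zero. That set contains natural models, such as those in which several components share most of their marginals. Some exceptions are unavoidable, because different mixtures can define the same distribution. We ask how bad the exceptions can be.

**Guiding Question.** *Without genericity, how many parameters can the generating polynomial leave undetermined?*

**Model.** An *$r$-mixture* consists of weights $\mu_i>0$ with sum $1$ and marginals $p_{ij}\in[0,1]$. Its PGP is

$$f(x_1,\dots,x_n)=\sum_{i=1}^r\mu_i\prod_{j=1}^n\big((1-p_{ij})x_j+p_{ij}\big).\tag{1}$$

We exclude zero weights, since a component of weight zero has $n$ irrelevant marginals. The mixture is *minimal* if no mixture with fewer components has the same PGP. A query returns the value of $f$ at a real point.

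The *fiber* of $f$ is the semialgebraic set of all $r$-mixtures with PGP $f$. Its dimension counts the real parameters that no amount of querying can determine. Throughout, $r\ge2$ and logarithms are to base $2$.

### 1.1. Our results

We begin with the obstruction.

**Theorem 1.1.** *For every $n\ge\lceil\log r\rceil+1$, there is a minimal $r$-mixture whose fiber has dimension at least $r\log r-r$. If $r$ is a power of two, the bound is $r\log r$. Both bounds hold with all marginals restricted to $(0,1)$.*

The example is elementary. Our main result is that it cannot be improved by more than a constant factor, for any $n$ and any choice of marginals. Put

$$h(r)=(r-1)\big(7\lfloor\log r\rfloor+2\big).$$

A *hint* is the value of one parameter $\mu_i$ or $p_{ij}$.

**Theorem 1.2.** *There is a deterministic algorithm with the following property. For every $r$-mixture there are at most $h(r)$ hints and $O(r\log^2r+r\log n)$ advice bits from which the algorithm computes all parameters exactly. It makes at most $nr$ queries, all in $\{0,1\}^n$, and uses $n\cdot\mathrm{poly}(r)$ arithmetic operations and comparisons.*

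The hints and advice depend on the mixture, so this is a compression statement. It has consequences that mention neither.

**Corollary 1.3.** *Every fiber has dimension at most $h(r)$. Moreover, let $\Theta$ be any semialgebraic set of $r$-mixtures, of dimension $d$. Then the PGPs of its members form a set of dimension at least $d-h(r)$. Any deterministic algorithm that identifies the PGP of every member makes at least $d-h(r)$ queries in the worst case.*

Thus, for $n\ge\lceil\log r\rceil+1$, the largest fiber has dimension $\Theta(r\log r)$.

Agarwal et al. (2026, Remark 1.4) assume that the parameters have a fixed precision $\epsilon=2^{-\gamma}$. In that setting the hints can be enumerated.

**Theorem 1.4.** *Suppose $f$ is the PGP of a minimal $r$-mixture whose parameters are multiples of $\epsilon=2^{-\gamma}$.*

1. *Given $r$, $\epsilon$ and query access to $f$, a randomized algorithm lists all such mixtures with PGP $f$ in time $(r/\epsilon)^{O(r\log r)}\mathrm{poly}(n)$, with probability at least $2/3$.*
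2. *Under the randomized Exponential Time Hypothesis (ETH), no algorithm finds an $r$-mixture with PGP $f$ in time $2^{o(r)}\mathrm{poly}(n)$. This holds even if $1/\epsilon=O(r)$ and $f$ is given as a list of monomials.*

*Remark* 1.5. For $\epsilon=1/\mathrm{poly}(r)$, the upper bound is $2^{O(r\log^2r)}\mathrm{poly}(n)$. We claim no such running time for parameters of unbounded precision.

### 1.2. Related works

**Identifiability.** Gyllenberg et al. (1994) showed that Bernoulli mixtures need not be identifiable, and Allman et al. (2009) proved generic identifiability for large enough $n$. Catalisano et al. (2011) determined the dimension of the *generic* fiber for all $n$ and $r$. Special fibers can be larger, and their result does not bound them.

Lovitz & Petrov (2023) give explicit sufficient conditions for uniqueness, which Sivan (2026) makes algorithmic. Gordon et al. (2024) identify mixtures with $2r-1$ separated variables. Wang & Yuan (2026) study exact certification of nonnegative decompositions by real-algebraic methods.

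**Guessing a few parameters.** The closest antecedent of Theorem 1.2 is the method of Feldman et al. (2008) and Chen & Moitra (2019). They guess the marginals of a small set of variables and obtain the others by linear algebra. With exact moments, $r-1$ variables suffice; see also Gordon & Schulman (2022). This amounts to about $r^2$ hints, which is the best worst-case bound we know of in earlier work. We keep their linear-algebra step and compress the guessed block.

**Circuit reconstruction.** Equation (1) is a set-multilinear depth-3 circuit. Worst-case algorithms for such circuits are due to Bhargava, Saraf & Volkovich (2021) and Peleg, Shpilka & Volk (2024). Bhargava & Shringi (2025) achieve time $2^{\mathrm{poly}(r)}\mathrm{poly}(n)$. These algorithms need no precision assumption, but the circuits they return need not be mixtures.

### 1.3. Our perspective and comparison

Agarwal et al. count degrees of freedom through the rank of the Jacobian. At special mixtures its kernel can have dimension about $r^2/2$ (Section 3.2), so a pointwise rank bound cannot prove Corollary 1.3. We instead follow how linear dependencies among the components disappear as variables are added.

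Two ingredients have precedents. The matrix $G$ in Section 4.3 is a displacement of a matrix, in the spirit of Kailath, Kung & Morf (1979). The dichotomy we draw from it resembles Kneser's theorem for products of codes (Mirandola & Zémor, 2015). Our nested clusters of halving size resemble the levels used for dynamic connectivity by Holm, de Lichtenberg & Thorup (2001). The proof uses none of these results.

## 2. Proof idea and algorithm overview

We recover the matrix $(p_{ij})$ one column at a time. Restricted to the first $j$ variables, the components satisfy a space $W_j$ of linear dependencies. This space starts with dimension $r-1$ and can only shrink. One would like to pay for each column with the dependencies that it destroys.

This fails already for the first column, which has $r$ arbitrary entries and lowers the dimension by one. However, if the components are grouped into pairs, that column destroys one dependency in *each* pair. Likewise, a second generic column destroys two dependencies in each group of four. So we measure the loss at $\log r$ scales, with a budget of $r-1$ per scale. Two issues remain.

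**(1) A small loss must imply a short description.** Suppose a column destroys $\delta$ dependencies in a cluster of components. Then a certain matrix built from it has rank $\delta$. Given $2\delta$ hints, its vanishing minors become equations in two entries of the column, and known entries propagate. If propagation needs many starting points, we find a dependency that merges two smaller clusters. When no merge is possible, $7\delta$ hints suffice.

**(2) The clusters must be consistent across columns.** Choosing new clusters for each column would replenish the budget. We therefore build them backwards, from the last column to the first. In this direction dependencies only appear and clusters only merge, so the losses telescope. The entire history of merges fits into the advice.

## 3. Many parameters can be lost

We use a standard consequence of Hardt's triviality theorem (Bochnak, Coste & Roy, 1998). For a polynomial map $\phi$ on a nonempty semialgebraic set $U$,

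$$\dim U\le\dim\phi(U)+\max_y\dim\big(U\cap\phi^{-1}(y)\big).\tag{2}$$

### 3.1. Proof of Theorem 1.1

Let $k=\lceil\log r\rceil$, and first take $n=k+1$. Let $\mathcal D$ be uniform on $r$ strings of even parity. The support of a product distribution is a subcube, and a subcube of even strings is a single point. So $\mathcal D$ needs $r$ components; this is the support argument of Montúfar (2013).

The distributions with at most $r-1$ components form a compact set, so every distribution near $\mathcal D$ also needs at least $r$. Perturbing the $r$ point masses gives a nonempty open semialgebraic set $U$ of minimal $r$-mixtures with marginals in $(0,1)$.

The set $U$ has dimension $r(k+2)-1$, and its distributions lie in a simplex of dimension $2^{k+1}-1$. By (2), some fiber meets $U$ in dimension at least

$$r(k+2)-2^{k+1}=r\log r+r\Big(2-\log\alpha-\frac2\alpha\Big),\qquad \alpha=\frac r{2^k}\in\big(\tfrac12,1\big].$$

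The bracket increases from $-1$ to $0$ on $[\frac12,1]$. For larger $n$, set $p_{ij}=\frac12$ for all $j>k+1$. This preserves both minimality and the family of mixtures. $\square$

### 3.2. The Jacobian can lose quadratic rank

Take $n=r$, and let $p_{ij}$ be $\frac23$ if $i=j$ and $\frac13$ otherwise. For each variable, use the two linear forms that occur as a basis, and call them $y_j$ and $1$ respectively. Component $i$ becomes the monomial $y_i$.

Differentiating in one parameter changes at most one factor. So all $r(r+1)$ columns of the Jacobian of (1) lie in the span of the multilinear monomials of degree at most two. The kernel therefore has dimension at least $r(r+1)/2-1$. By Corollary 1.3, the fiber through this point still has dimension only $O(r\log r)$.

## 4. Few parameters are ever lost

### 4.1. Dependencies and connected sets

Fix an $r$-mixture. Vectors in $\mathbb R^r$ are multiplied entrywise. Write $p_j=(p_{ij})_{i\in[r]}$ and $p_S=\prod_{j\in S}p_j$, with $p_\emptyset=\mathbf 1$. The moment $M_S=\langle\mu,p_S\rangle$ costs one query: set $x_j=0$ for $j\in S$ and $x_j=1$ otherwise.

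Let $V_S=\mathrm{span}\{p_T:T\subseteq S\}$. For $j\notin S$ we have $V_{S\cup\{j\}}=V_S+p_jV_S$.

**Lemma 4.1.** *Every $K\subseteq[n]$ contains a set $J$ with $|J|\le r-1$ such that $V_J=V_K$ and $p_aV_J\subseteq V_J$ for all $a\in K\setminus J$.*

*Proof.* Starting from $J=\emptyset$, add elements of $K$ as long as one of them increases $\dim V_J$. At the end, each remaining $p_a$ preserves $V_J$, and hence $V_K=V_J$. $\square$

Choose any $J$ with $|J|\le r-1$ and $V_J=V_{[n]}$, and renumber the variables so that $J=[m]$. Put $W_j=V_{[j]}^\perp$. Then $\dim W_0=r-1$, we have $W_j=W_m$ for $j\ge m$, and

$$W_j=\{\lambda\in W_{j-1}:p_j\lambda\in W_{j-1}\}.\tag{3}$$

For $C\subseteq[r]$, let $W_j(C)$ consist of the vectors of $W_j$ supported in $C$. The *loss* of column $j$ on $C$ is

$$\delta_j(C)=\dim W_{j-1}(C)-\dim W_j(C).$$

Say that $W_j(C)$ *splits* along $C'\subseteq C$ if $\lambda\mathbf 1_{C'}\in W_j$ for every $\lambda\in W_j(C)$. A nonempty set $C$ is *$j$-connected* if $W_j(C)$ splits only along $\emptyset$ and $C$.

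A *minimal support* of $W_j$ is an inclusion-minimal support of a nonzero vector in $W_j$. By elimination, $W_j(C)$ is spanned by its vectors of minimal support.

**Lemma 4.2.**

1. *Singletons and minimal supports of $W_j$ are $j$-connected.*
2. *The union of two intersecting $j$-connected sets is $j$-connected.*
3. *A $j$-connected set is $(j-1)$-connected.*
4. *If $C$ is $j$-connected and $\delta_j(C)=0$, then $p_j$ is constant on $C$.*

*Proof.* (1) The case of singletons is immediate. A nontrivial splitting of a minimal support would give a nonzero vector of smaller support.

(2) A splitting of the union induces a splitting of each set. Each set therefore lies on one side, and the two sides agree because the sets intersect.

(3) Suppose $W_{j-1}(C)$ splits along $C'$, and let $\lambda\in W_j(C)$. Both $\lambda\mathbf 1_{C'}$ and $p_j\lambda\mathbf 1_{C'}$ lie in $W_{j-1}$. By (3), $W_j(C)$ also splits along $C'$.

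(4) By (3), multiplication by $p_j$ preserves $W_j(C)=W_{j-1}(C)$. The indicator of a level set of $p_j$ is a polynomial in $p_j$, so $W_j(C)$ splits along every level set. $\square$

### 4.2. Building the clusters backwards

Let $\ell=\lfloor\log r\rfloor$.

**Lemma 4.3.** *There are partitions $\mathcal P_j^s$ of $[r]$, for $0\le j\le m$ and $0\le s\le\ell$, with the following properties.*

- **(H1)** *Each part of $\mathcal P_j^s$ is $j$-connected and has size at most $r/2^s$.*
- **(H2)** *$\mathcal P_j^s$ refines $\mathcal P_j^{s-1}$ if $s\ge1$, and refines $\mathcal P_{j-1}^s$ if $j\ge1$.*
- **(H3)** *Let $F$ be a minimal support of $W_j$ which, if $s\ge1$, lies in one part of $\mathcal P_j^{s-1}$. If $F$ meets two or more parts of $\mathcal P_j^s$, then the parts it meets have total size greater than $r/2^s$.*

*Proof.* Process $j=m,\dots,0$, and for each $j$ process $s=0,\dots,\ell$. Start from $\mathcal P_{j+1}^s$, or from the singletons if $j=m$. This partition satisfies (H1) by Lemma 4.2(3). If $s\ge1$, it refines $\mathcal P_j^{s-1}$, by (H2) for the partitions already built.

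While some $F$ violates (H3), merge the parts that it meets. By Lemma 4.2(1) and (2), the merged part is $j$-connected. The size bound and the refinements are preserved, and the process terminates. $\square$

Since $r/2^\ell<2$, the parts of $\mathcal P_j^\ell$ are singletons. These have loss zero, because every vector in $W_0$ has sum zero.

For $s=0$, (H3) says that no minimal support meets two parts. Hence $W_j=\bigoplus_{C\in\mathcal P_j^0}W_j(C)$, and so

$$\mathbf 1_C\perp W_j\qquad\text{for all }C\in\mathcal P_j^0.\tag{4}$$

**Lemma 4.4** (Budget). *For each $s$, $\ \sum_{j=1}^m\sum_{C\in\mathcal P_j^s}\delta_j(C)\le r-1$.*

*Proof.* Let $d_j=\sum_{C\in\mathcal P_j^s}\dim W_j(C)$. Spaces with disjoint supports are independent, and $\mathcal P_j^s$ refines $\mathcal P_{j-1}^s$. Therefore $\sum_{C\in\mathcal P_j^s}\dim W_{j-1}(C)\le d_{j-1}$. The inner sum in the lemma is thus at most $d_{j-1}-d_j$, and $d_0\le r-1$. $\square$

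### 4.3. Recovering a column on one cluster

The *children* of $C\in\mathcal P_j^s$ are the parts of $\mathcal P_j^{s+1}$ inside $C$.

**Lemma 4.5.** *Let $1\le j\le m$, $s<\ell$ and $C\in\mathcal P_j^s$, with $\delta=\delta_j(C)\ge1$. Suppose we know $p_1,\dots,p_{j-1}$ and the children of $C$, and that on each child $p_j$ is either known or known to be constant. Then $p_j$ can be computed on $C$ from at most $7\delta$ hints, using $\mathrm{poly}(r)$ operations.*

*Proof.* Write $t=p_j$, $W=W_{j-1}(C)$ and $W'=W_j(C)$. The space $W$ is known. A fixed Gaussian elimination rule gives a partition $C=B\sqcup I$ and a matrix $A\in\mathbb R^{B\times I}$ with

$$W=\{\lambda\in\mathbb R^C:\lambda_B=A\lambda_I\}.$$

Define $G_{by}=A_{by}(t_b-t_y)$ for $b\in B$ and $y\in I$. For $\lambda\in W$ we have $(t\lambda)_B-A(t\lambda)_I=G\lambda_I$. By (3), $W'=\{\lambda\in W:G\lambda_I=0\}$, and so $G$ has rank $\delta$.

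Choose $R\subseteq B$ and $D\subseteq I$ of size $\delta$ with $G[R,D]$ invertible, and let $\Gamma=G[R,D]^{-1}$. Because $G$ has rank $\delta$,

$$A_{by}(t_b-t_y)=G[b,D]\,\Gamma\,G[R,y]\qquad(b\in B,\ y\in I).\tag{5}$$

**Propagation.** Take the $2\delta$ values of $t$ on $R\cup D$ as hints. Now $\Gamma$ is known, $G[b,D]$ is a known affine function of $t_b$, and $G[R,y]$ is a known affine function of $t_y$. Put

$$P_{by}=A_{by}-A[b,D]\,\Gamma\,G[R,y],\qquad Q_{by}=A_{by}-G[b,D]\,\Gamma\,A[R,y].$$

Once $t_y$ is known, (5) is a known linear equation in $t_b$ with coefficient $P_{by}$. Once $t_b$ is known, it is a known linear equation in $t_y$ with coefficient $-Q_{by}$.

Form a directed graph on $C$ with the following arcs:

- $y\to b$ whenever $P_{by}\ne0$;
- $b\to y$ whenever $Q_{by}\ne0$;
- both arcs between any two elements of the same child.

From the value of $t$ at a vertex, we can find its outgoing arcs and the values at their heads.

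Call a strongly connected component a *source* if no arc enters it. Every vertex is reachable from a source. Let $Z_1,\dots,Z_N$ be the sources disjoint from $R\cup D$. One further hint in each $Z_i$ determines $t$ on all of $C$. It remains to prove $N\le4\delta+1$, since then we use at most $6\delta+1\le7\delta$ hints.

Each $Z=Z_i$ is a union of children. As no arc enters it,

$$P_{by}=0\quad(b\in B\cap Z,\ y\in I\setminus Z),\qquad Q_{by}=0\quad(b\in B\setminus Z,\ y\in I\cap Z).\tag{6}$$

**Claim 1: each $Z_i$ contains some $y_i\in I$ with $A[R,y_i]\ne0$.**

For $y\in I\setminus D$, let $\lambda^y\in W$ be the vector whose $I$-part equals $1$ at $y$, equals $-\Gamma G[R,y]$ on $D$, and is zero elsewhere. By (5), these $|I|-\delta$ independent vectors lie in $W'$, so they form a basis of $W'$. Their remaining entries are $\lambda^y_b=P_{by}$.

Suppose the claim fails for $Z$. If $y\notin Z$, then $\lambda^y$ vanishes on $Z$, by (6) and $Z\cap D=\emptyset$. If $y\in Z$, then $A[R,y]=0$, and hence $G[R,y]=0$. In this case $\lambda^y$ vanishes on $D$, and $\lambda^y_b=A_{by}=Q_{by}=0$ for $b\in B\setminus Z$. So $\lambda^y$ is supported in $Z$.

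Thus $W'$ splits along $Z$. Since $Z$ is nonempty and misses $R$, this contradicts the $j$-connectedness of $C$.

**Claim 2: the union $U$ of any $2\delta+1$ of the $Z_i$ has size greater than $|C|/2$.**

By counting equations, there is a nonzero $z\in\mathbb R^I$, supported on the corresponding points $y_i$, with

$$A[R,I]\,z=0\qquad\text{and}\qquad G[R,I]\,z=0.$$

Let $\lambda\in W$ have $\lambda_I=z$. By (5), $Gz=0$, so $\lambda\in W'$. For $b\in B\setminus U$, the second part of (6) gives

$$\lambda_b=A[b,I]\,z=G[b,D]\,\Gamma\,A[R,I]\,z=0.$$

Hence $\lambda\in W_j(U)$.

Choose $i$ with $z_{y_i}\ne0$. The $I$-part of $\lambda\mathbf 1_{Z_i}$ is supported on $y_i$ alone. If this vector were in $W$, its $R$-part would be $z_{y_i}A[R,y_i]\ne0$. This is impossible, because $Z_i$ misses $R$. So $W_j(U)$ does not split along $Z_i$, and some minimal support $F\subseteq U$ of $W_j$ meets both $Z_i$ and $U\setminus Z_i$.

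The set $F$ meets at least two children, and all the children it meets lie in $U$. By (H3) at level $s+1$ and (H1) at level $s$, we get $|U|>r/2^{s+1}\ge|C|/2$.

If $N\ge4\delta+2$, Claim 2 would give two disjoint subsets of $C$, each larger than $|C|/2$. Hence $N\le4\delta+1$. $\square$

### 4.4. Reconstructing the parameters

For $j>m$, put $\mathcal P_j^0=\mathcal P_m^0$. Since $W_{j-1}=W_j=W_m$, its parts are $j$-connected, have loss zero, and satisfy (4).

---

**Algorithm 1** Reconstruction from hints

1. Read $J$, the partitions and the positions of the hints from the advice. Read $\mu_1,\dots,\mu_{r-1}$ from the hints and compute $\mu_r$.
2. For $j=1,\dots,n$:
   - (a) If $j\le m$, then for $s=\ell-1,\dots,0$, apply Lemma 4.5 to each $C\in\mathcal P_j^s$ of positive loss.
   - (b) Choose a basis of $V_{[j-1]}$ consisting of vectors $p_S$ with $S\subseteq[j-1]$, and query $M_{S\cup\{j\}}$ for each.
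   - (c) Introduce one unknown for the value of $p_j$ on each part of $\mathcal P_j^0$ of loss zero. Solve the equations $\langle\mu p_j,p_S\rangle=M_{S\cup\{j\}}$, together with the hints assigned to this step.

---

*Proof of Theorem 1.2.* In step (a), children of positive loss have already been treated, and $p_j$ is constant on the others by Lemma 4.2(4). So Lemma 4.5 applies. The algorithm recognizes the clusters of positive loss as those that receive hints. By Lemma 4.4, step (a) uses at most $7\ell(r-1)$ hints in total.

The true column solves the system in step (c), again by Lemma 4.2(4). Before hints are added, the difference $u$ of two solutions is constant on each part of $\mathcal P_j^0$ and satisfies $\mu u\in W_{j-1}$. If in addition $\mu u\in W_j$, then (4) gives $\sum_{i\in C}\mu_iu_i=0$ for every part $C$. Since the weights are positive, $u=0$.

The space of differences therefore embeds in $W_{j-1}/W_j$. So at most $\delta_j([r])$ entries of $p_j$ single out the true solution, and these numbers sum to at most $r-1$ over all $j$. Including the weights, we use at most $(r-1)(7\ell+2)=h(r)$ hints.

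The advice has three parts.

- The ordered set $J$ takes $O(r\log n)$ bits.
- For each $s$, the chain $\mathcal P_m^s,\dots,\mathcal P_0^s$ arises from the singletons by at most $r-1$ merges of two parts. A merge is recorded by its time and one element of each part. Over all $s$, this takes $O(r\log^2r)$ bits.
- Each hint $p_{ij}$ has $j\le m$. Its position, level and role take $O(\log r)$ bits.

Finally, each column takes at most $r$ queries and $\mathrm{poly}(r)$ operations. The bases are maintained through $V_{[j]}=V_{[j-1]}+p_jV_{[j-1]}$. $\square$

### 4.5. Dimension and query complexity

*Proof of Corollary 1.3.* Fix $f$ and the advice. The output of Algorithm 1 is then a semialgebraic partial function of at most $h(r)$ real numbers, so its image has dimension at most $h(r)$. Finitely many such images cover the fiber of $f$. This proves the first statement, and (2) gives the second.

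For the third, an adversary maintains the set of PGPs of members of $\Theta$ that agree with the answers so far. A query is a real linear function of the PGP. By (2), some answer lowers the dimension of this set by at most one. After fewer than $d-h(r)$ queries, infinitely many PGPs remain. $\square$

The first argument applies to any algorithm with finitely many advice strings and a bounded number of queries, arithmetic operations and comparisons. By Theorem 1.1, every such algorithm needs at least $r\log r-r$ real hints once $n\ge\lceil\log r\rceil+1$.

### 4.6. Running time at fixed precision

Enumerating $J$ directly would cost $n^{\Theta(r)}$. The following preprocessing step, proved in Appendix A, avoids this.

**Proposition 4.6.** *Let $f$ be the PGP of a minimal $r$-mixture whose parameters are multiples of $2^{-\gamma}$. In time $r^{O(r)}\mathrm{poly}(n,\gamma)$, and with probability at least $9/10$, one can find $K\subseteq[n]$ with $|K|\le2r^3$ such that $V_K=V_{[n]}$ for every $r$-mixture with PGP $f$.*

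*Proof of Theorem 1.4(1).* Compute $K$. By Lemma 4.1 we may take $J\subseteq K$, so the advice has $O(r\log^2r)$ bits. Run Algorithm 1 on every advice string and every choice of hints in $\epsilon\mathbb Z\cap[0,1]$. There are $(r/\epsilon)^{O(r\log r)}$ runs.

Abort a run if a step fails, a weight is not positive, or a computed marginal is outside $\epsilon\mathbb Z\cap[0,1]$. All numbers then have $\mathrm{poly}(r,\gamma)$ bits.

Compare the PGP of each surviving mixture with $f$ at a random integer point. By the Schwartz–Zippel lemma, coordinates of $\mathrm{poly}(r,\gamma,\log n)$ bits make the total error probability of these tests at most $1/10$. By Theorem 1.2, every required mixture is produced in some run. $\square$

The lower bound, Theorem 1.4(2), is proved in Appendix B.

## 5. Conclusion and future directions

For $n\ge\lceil\log r\rceil+1$, dropping genericity leaves $\Theta(r\log r)$ parameters of a Bernoulli mixture undetermined in the worst case. Our bounds differ by a factor of about seven, and we do not know whether the parity example gives the right leading constant.

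A second question is whether time $2^{r\,\mathrm{polylog}(r)}\mathrm{poly}(n)$ is possible without a precision assumption. Algorithm 1 leaves few real unknowns, but our analysis does not bound the degrees of the resulting equations well enough. It would also be interesting to determine the largest fiber over larger alphabets.

## References

- Agarwal, S., Dutta, P., Bläser, M. Fast reconstruction of mixtures of Bernoulli product distributions. ICML, 2026.
- Allman, E., Matias, C., Rhodes, J. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
- Bhargava, V., Saraf, S., Volkovich, I. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. STOC, 2021.
- Bhargava, V., Shringi, D. Faster & deterministic FPT algorithm for worst-case tensor decomposition. ICALP, 2025.
- Bochnak, J., Coste, M., Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
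- Catalisano, M. V., Geramita, A., Gimigliano, A. Secant varieties of $\mathbb P^1\times\cdots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *J. Algebraic Geom.*, 2011.
- Chen, S., Moitra, A. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC, 2019.
- Feldman, J., O'Donnell, R., Servedio, R. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.
- Gimpel, J. A method of producing a Boolean function having an arbitrarily prescribed prime implicant table. *IEEE Trans. Electron. Comput.*, 1965.
- Gordon, S., Jahn, E., Mazaheri, B., Rabani, Y., Schulman, L. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. COLT, 2024.
- Gordon, S., Schulman, L. Hadamard extensions and the identification of mixtures of product distributions. *IEEE Trans. Inf. Theory*, 2022.
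- Gyllenberg, M., Koski, T., Reilink, E., Verlaan, M. Non-uniqueness in probabilistic numerical identification of bacteria. *J. Appl. Probab.*, 1994.
- Holm, J., de Lichtenberg, K., Thorup, M. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *J. ACM*, 2001.
- Impagliazzo, R., Paturi, R., Zane, F. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
- Johnson, D., Szegedy, M. What are the least tractable instances of max independent set? SODA, 1999.
- Kailath, T., Kung, S.-Y., Morf, M. Displacement ranks of matrices and linear equations. *J. Math. Anal. Appl.*, 1979.
- Lovitz, B., Petrov, F. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma*, 2023.
- Mirandola, D., Zémor, G. Critical pairs for the product Singleton bound. *IEEE Trans. Inf. Theory*, 2015.
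- Montúfar, G. Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 2013.
- Peleg, S., Shpilka, A., Volk, B. L. Tensor reconstruction beyond constant rank. ITCS, 2024.
- Sivan, S. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693, 2026.
- Wang, H., Yuan, M. Structure and exact certification of nonnegative tensor decompositions. arXiv:2610.32787, 2026.

## A. Pre-processing: discarding explained variables

Every minimal mixture has $V_{[n]}=\mathbb R^r$. Otherwise we could move $\mu$ along a nonzero vector of $V_{[n]}^\perp$ until a weight vanishes, without changing any moment.

Say that $E\subseteq[n]\setminus\{j\}$ *explains* $j$ if there are reals $c_a$ with

$$M_{S\cup\{j\}}=\sum_{a\in E}c_aM_{S\cup\{a\}}\qquad\text{for all }S\subseteq[n]\setminus(E\cup\{j\}).\tag{7}$$

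This property depends only on $f$.

**Lemma A.1.** *Let $j\in K$. If $2r-1$ pairwise disjoint subsets of $K\setminus\{j\}$ explain $j$, then $V_{K\setminus\{j\}}=V_K$ for every minimal $r$-mixture with PGP $f$.*

*Proof.* Apply Lemma 4.1 to $[n]\setminus\{j\}$ and to $K\setminus\{j\}$, obtaining $J_1$ and $J_2$. Some explaining set $E$ avoids both. Put $q=\sum_{a\in E}c_ap_a$. Multiplication by $q$ preserves both $V_{J_1}$ and $V_{J_2}$. By (7),

$$\mu(p_j-q)\perp V_{J_1}=V_{[n]\setminus\{j\}}.\tag{8}$$

The indicators of the level sets of $q$ are polynomials in $q$, so they lie in $V_{J_1}$. By (8), each value of $q$ is then a weighted average of entries of $p_j$, and so lies in $[0,1]$.

Also by (8), replacing $p_j$ with $q$ changes no moment. The result is another minimal $r$-mixture. Its products span $V_{J_1}+qV_{J_1}=V_{J_1}$, so $V_{J_1}=\mathbb R^r$. Now (8) gives $p_j=q$, which preserves $V_{J_2}=V_{K\setminus\{j\}}$. $\square$

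*Proof of Proposition 4.6.* Start with $K=[n]$. While $|K|>2r^3$, choose $K'\subseteq K$ of size $2r^3+1$. For each $j\in K'$, greedily collect disjoint subsets of $K'\setminus\{j\}$ of size at most $r$ that explain $j$, by exhaustive search. The empty set may be used repeatedly. Delete from $K$ a variable for which $2r-1$ sets are found. Lemma A.1 shows that $V_K$ does not change.

Such a variable exists. Fix a mixture with PGP $f$, and $2r^2$ times remove from $K'$ a set indexing a basis of the span of the remaining columns $p_a$. Some $j$ is left over. Its column lies in the span of each removed set, so each of these sets explains $j$. Any $2r-2$ greedy choices cover fewer than $2r^2$ elements and therefore miss one of them. So the greedy search reaches $2r-1$ sets.

It remains to test (7). For $a\in E\cup\{j\}$, let $f_a$ be obtained from $f$ by setting $x_a=0$ and the other variables of $E\cup\{j\}$ to $1$. Condition (7) says exactly that $f_j\in\mathrm{span}\{f_a:a\in E\}$. By the Schwartz–Zippel lemma, evaluating these polynomials at $r+1$ random points preserves their linear relations with high probability. There are $n\,r^{O(r)}$ tests, so coordinates of $\mathrm{poly}(r,\log n)$ bits keep the total error probability below $1/10$. $\square$

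## B. Exponential time is necessary

We prove Theorem 1.4(2) by adapting Gimpel's (1965) treatment of "don't care" points in DNF minimization. Under randomized ETH, a minimum vertex cover of an $N$-vertex graph of maximum degree three cannot be found in time $2^{o(N)}$ (Johnson & Szegedy, 1999; Impagliazzo et al., 2001). Take such a graph with at least one edge, and an integer $k\in[N]$.

**Construction.** Let $\mathcal Z$ consist of the empty set and all sets of two or three edges that share a vertex. Then $|\mathcal Z|\le4N+1$. Use one variable for each edge and one variable $w_z$ for each $z\in\mathcal Z$. Identify Boolean points with sets of variables, and write $z^+=z\cup\{w_z\}$. Assign:

- mass $1$ to $\{e\}$, for each edge $e$;
- mass $1$ to each of $z$ and $z^+$, for each nonempty $z\in\mathcal Z$;
- mass $k$ to $\emptyset$;
- the least positive mass to $\emptyset^+$ that makes the total a power of two.

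Let $1/\epsilon$ be the total mass, let $f$ be the PGP of the normalized distribution, and put $r=|\mathcal Z|+k$. Both $n$ and $r$ are $O(N)$.

**From a mixture to a cover.** Each component is supported on a subcube inside the support of the distribution. The only neighbor of $z^+$ in that support is $z$. So a component containing $z^+$ is supported in $\{z,z^+\}$, and there are at least $|\mathcal Z|$ such components. None of them contains a point $\{e\}$.

In any other component, the largest point is a single edge or a member of $\mathcal Z$. Thus the edges $e$ with $\{e\}$ in its support share a vertex. Choosing one such vertex per component turns any $r'$-mixture with PGP $f$ into a vertex cover of size at most $r'-|\mathcal Z|$.

**From a cover to a mixture.** Suppose $k$ is the minimum size of a vertex cover. Assign each edge to an endpoint in a minimum cover, and let $E_v$ be the set of edges assigned to $v$. For each $v$ in the cover, use the uniform distribution on subsets of $E_v$, with total mass $2^{|E_v|}$.

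These $k$ components give mass $k$ to $\emptyset$, mass $1$ to each $\{e\}$, and mass $0$ or $1$ to each nonempty $z\in\mathcal Z$. For each $z\in\mathcal Z$, one further component supplies the remaining mass: either a point mass at $z^+$ or the uniform distribution on $\{z,z^+\}$.

This is an $r$-mixture with marginals in $\{0,\frac12,1\}$ and normalized weights in $\epsilon\mathbb Z$. It is minimal by the previous step. The graph has at most $3k$ edges, so $1/\epsilon=O(r)$.

Now suppose reconstruction takes time $2^{o(r)}\mathrm{poly}(n)$. Run it with this time limit for every $k\in[N]$, and return the smallest valid cover obtained. The run with the optimal $k$ satisfies the promise of Theorem 1.4 and yields a minimum cover. The total time is $2^{o(N)}$, contradicting randomized ETH. $\square$
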